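\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{A Few-Cycle Uncertainty Principle for Floquet Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many cycles of a noisy periodic orbit in $\mathbb{R}^d$ must be observed before its Floquet exponents can be estimated at the Cram\'er-Rao rate. We work with the linearized transverse dynamics, observed for $n$ cycles, and let the period $\tau$ be long compared with the relaxation time. The answer depends on which combination of exponents is wanted.
\begin{enumerate}
\item[(a)] For their sum, $d+1$ cycles are necessary and sufficient. The exact local minimax risk is the Cram\'er-Rao bound with $n$ replaced by $n-d$.
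\item[(b)] For any linear combination that is not a multiple of the sum, such as the leading exponent when $d\ge3$, no fixed number of cycles is enough. Near a constant linearization with real and distinct exponents, the number needed is of order $\log\tau$. Below this threshold, every estimator misses the Cram\'er-Rao rate by a power of $\tau$. Above it, the rate is attained by section-to-section least squares with the residuals added back as an imaginary part.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider a stable periodic orbit $\gamma$ in $\mathbb{R}^d$, of period $\tau$, whose equations of motion are driven by weak isotropic noise:
\begin{align}\label{eq:em}
\dd x=f(x)\,\dd t+g\,\dd w(t).
\end{align}
The fluctuations about $\gamma$ carry information about its Floquet multipliers, which is used in the study of locomotion \cite{g2014}. Javeed \cite{javeed} bounded this information. Passing to a continuum of cross sections, he derived a Cram\'er-Rao (CR) bound for a planar orbit observed for $n$ cycles, and proposed applying it mode by mode in higher dimensions. He concluded that precision comes from the number of cycles and not from the sampling frequency.

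That bound is proportional to $1/n$ for every $n$, and it was tested at $n=100$. But a continuum of sections brings a continuum of unknown coefficients, and each of them is seen only $n$ times. This leads to our question:
\begin{quote}
\textit{How many cycles does it take before a Floquet multiplier can be estimated as well as the CR bound suggests?}
\end{quote}

The question is most pressing when a cycle lasts many relaxation times. There the CR bound suggests that a single cycle determines every exponent to a relative error of order $\tau^{-1/2}$. We show that this is false. If $L$ is minus the logarithm of the product of the multipliers, the CR bound for $L$ is $2L/n$, whereas the true risk is $2L/(n-d)$ (Theorem~\ref{thm:sum}). An individual multiplier in dimension $d\ge3$ needs of order $\log\tau$ cycles (Theorem~\ref{thm:ind}). Our lower bounds apply to all estimators, biased or not.

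In statistical terms, this is an incidental parameter problem \cite{ns}. Time-varying linear drifts have been estimated from $n\to\infty$ independent paths \cite{np}, and our estimator of $L$ is of Aalen's least squares type \cite{aalen}. Factors like $1/(n-d)$ are familiar from inverse Wishart matrices. They give the minimax prediction risk in random design regression \cite{mourtada}, and they inflate the variance of stability estimates at a fixed point \cite{costa}. A transition between few and many trajectories is also known for time-invariant systems \cite{tu}. In those lower bounds a whole coefficient vector has to be learned. Here the target is one number, and the drift may be known in advance to any fixed accuracy. We know of no earlier result that gives either of our thresholds.

Our main tool is the van Trees inequality \cite{gl}. Suppose a regular model has parameter $\theta\in[-\vartheta,\vartheta]$ and Fisher information at most $I$, and give $\theta$ the prior density $\vartheta^{-1}\cos^2(\pi\theta/2\vartheta)$. Then every estimator $T$ of an affine function $v(\theta)$ satisfies
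\begin{align}\label{eq:vt}
\E\,(T-v(\theta))^2\ge\frac{(v')^2}{I+\pi^2/\vartheta^2}.
\end{align}
We apply it to mixtures, in the tradition of higher-order information bounds \cite{bhatt} and moment-matching priors \cite{lns,cl,pw}.

\section{Derivation of the Bound for the Sum of the Exponents}\label{sec:sum}

Like \cite{javeed}, we work with the linearized displacement transverse to $\gamma$. Put $m=d-1$. Writing $x=\gamma+g\xi$, linearizing \eqref{eq:em}, and taking the coordinates $y\in\mathbb{R}^m$ of $\xi$ in a periodic orthonormal frame normal to $\gamma$ gives
\begin{align}\label{eq:lin}
\dd y=A(t)y\,\dd t+\dd w,\qquad y(0)=0,\qquad 0\le t\le n\tau .
\end{align}
Here $A$ is $\tau$-periodic and $w$ now denotes a standard Brownian motion in $\mathbb{R}^m$. All our results are about this model: $y$ is observed and $A$ is unknown.

Let $\Phi_A(t,s)$ be the transition matrix of $A$. The nontrivial multipliers $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Phi_A(\tau,0)$, in order of decreasing modulus. We set
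\begin{align*}
L_i=-\log|\lambda_i|,\qquad L=\sum_{i=1}^m L_i=-\int_0^\tau\tr A\,\dd t,
\end{align*}
so the real parts of the Floquet exponents are $-L_i/\tau$.

Fix $K,\kappa>0$. We call a measurable periodic $A$ \emph{stable} if $\|A(t)\|\le K$ and $\|\Phi_A(t,s)\|\le Ke^{-\kappa(t-s)}$ for $s\le t$. Given a stable $A_0$, which may depend on $\tau$, let $\mathcal B$ be the ball of $\tau$-periodic $A$ with $\sup_t\|A(t)-A_0(t)\|\le\delta$. We take $\delta\le\kappa/2K$. By Gr\"onwall's inequality, all of $\mathcal B$ is then stable after adjusting $K$ and $\kappa$. The minimax risk of a functional $\psi$ is
\begin{align*}
R(\psi)=\inf_T\sup_{A\in\mathcal B}\E_A\,(T-\psi(A))^2 .
\end{align*}

Throughout, $\tau\to\infty$ through the integers, $n\le\sqrt\tau$, and $h=\lceil\log^2\tau\rceil$. A quantity is \emph{negligible} if it is uniformly smaller than every negative power of $\tau$. The letters $c$ and $C$ denote positive constants that do not depend on $\tau$. Our functionals are $O(\tau)$, so estimators can be truncated at that order. A negligible change of law in total variation then changes risks negligibly.

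The derivation has four steps. We first compute the CR benchmark and show that the cycles can be treated as independent. Next we exhibit an estimator of $L$. Then we construct localized changes of $A$ whose likelihood ratios are explicit. Finally, we scatter these changes at random along the orbit and apply \eqref{eq:vt}.

\subsection{The CR Benchmark}

The asymptotic covariance of $y$ at phase $t$ is
\begin{align*}
V_A(t)=\int_{-\infty}^t\Phi_A(t,s)\Phi_A(t,s)^{\top}\dd s .
\end{align*}
It is periodic, satisfies $cI\le V_A\le CI$, and solves $\dot V=AV+VA^\top+I$. Hence $\frac{\dd}{\dd t}\log\det V=2\tr A+\tr V^{-1}$, and integrating over a period gives
\begin{align}\label{eq:id}
\int_0^\tau\tr V_A^{-1}\,\dd t=2L .
\end{align}
In particular, $L$ is of order $\tau$. Along the family $A+\theta V_A^{-1}$, the derivative of $L$ is $-2L$, and the information at $\theta=0$ is at most $n\int_0^\tau\tr V_A^{-1}=2nL$. Unbiased estimators of $L$ therefore have variance at least $2L/n$. Section~\ref{sec:num} shows that in the plane this is the bound of \cite{javeed} on the logarithmic scale.

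\subsection{Separating the Cycles}

Arrange the data as the $m\times n$ matrix
\begin{align*}
Y(t)=\big[\,y(t),\ y(t+\tau),\ \dots,\ y(t+(n-1)\tau)\,\big],\qquad 0\le t\le\tau,
\end{align*}
and put $S=YY^\top$. Divide $[0,\tau]$ into consecutive \emph{blocks}, each consisting of a \emph{buffer} of length $h$ followed by a \emph{window}.

\begin{lemma}\label{lem:dec}
Let $A$ and $A_*$ be stable and equal on every buffer. Under $A$, the law of $Y$ on the windows is negligibly far in total variation from the following \emph{decoupled} law. The restrictions of the columns to the windows are all independent. Each has drift matrix $A$ and starts from $N(0,V_{A_*}(r))$ at the left endpoint $r$ of its window.
\end{lemma}

\begin{proof}
There are at most $n\tau$ segments. Take them in the order in which they occur. Given the earlier ones, the next segment starts from
\begin{align*}
N\big(\Phi y',\ V_{A_*}(r)-\Phi V_{A_*}(r-h)\Phi^\top\big),\qquad \Phi=\Phi_{A_*}(r,r-h),
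\end{align*}
where $y'$ is the previous endpoint, or $0$ for the first segment. Since $\|\Phi\|\le Ke^{-\kappa h}$ and $\E|y'|^2\le C$, the expected relative entropy of this law with respect to $N(0,V_{A_*}(r))$ is at most $Ce^{-2\kappa h}$. The subsequent evolution is the same under both laws. The chain rule and Pinsker's inequality finish the proof.
\end{proof}

\subsection{An Estimator}\label{sec:est}

For fixed $n>d$, define
\begin{align}\label{eq:T1}
T_1=\frac{n-d}{2}\int_h^\tau\tr S(t)^{-1}\dd t-\frac12\log\frac{\det S(\tau)}{\det S(h)} .
\end{align}
Apply Lemma~\ref{lem:dec} with one block and $A_*=A$. Under the decoupled law, $\dd Y=AY\dd t+\dd W$ for a matrix Brownian motion $W$. The matrices of deficient rank have codimension $n-m+1\ge3$, so $Y$ does not hit them. The function $\log\det YY^\top$ has gradient $2S^{-1}Y$ and Laplacian $2(n-d)\tr S^{-1}$. Writing $\langle\cdot,\cdot\rangle$ for the Frobenius product, It\^o's formula gives
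\begin{align*}
T_1=-\int_h^\tau\langle S^{-1}Y,\dd Y\rangle=-\int_h^\tau\tr A\,\dd t-\int_h^\tau\langle S^{-1}Y,\dd W\rangle .
\end{align*}
The first term on the right is $L+O(h)$. The matrix $S(t)$ is Wishart, so $\E S(t)^{-1}=V_A(t)^{-1}/(n-d)$. By \eqref{eq:id}, the stochastic integral has mean zero and variance at most $2L/(n-d)$. After truncating $T_1$ to $[0,mK\tau]$, we conclude that under the true law
\begin{align}\label{eq:upper}
\E_A(T_1-L)^2\le\frac{2L}{n-d}+O(\log^4\tau)
\end{align}
uniformly over stable $A$.

\subsection{Localized Defects}

From now on, write $V=V_{A_0}$, $\Phi=\Phi_{A_0}$, and $z(t)=V(t)^{-1/2}Y(t)$. For a symmetric $m\times m$ matrix $u$ with $\|u\|\le1/4$, let
\begin{align}\label{eq:ell}
\ell_u(z)=\det(I-u)^{-n/2}\exp\Big(-\tfrac12\tr\big[u(I-u)^{-1}zz^\top\big]\Big).
\end{align}
This is the density of $n$ independent $N(0,I-u)$ columns with respect to $n$ standard ones. The next lemma realizes $\ell_u(z(t))$ as the likelihood ratio of a change in $A_0$. We call this change the \emph{defect} $(t,u)$.

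\begin{lemma}\label{lem:def}
Let $t$ lie in a window with left endpoint $r\le t-h$. Let $Q$ be the decoupled law of $Y$ on this window when $A=A_*=A_0$. There is a matrix function $B$, supported on $[r,t]$ and with $\|B\|\le C\|u\|$, such that:
\begin{enumerate}
\item[(i)] the decoupled law on the window for $A=A_0+B$ and $A_*=A_0$ is negligibly far from $\ell_u(z(t))\,Q$;
\item[(ii)] $\Phi_{A_0+B}(t,r)=\big(V(t)^{1/2}(I-u)V(t)^{-1/2}+e\big)\Phi(t,r)$, where $e$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P=V(t)^{-1/2}u(I-u)^{-1}V(t)^{-1/2}$. The factor $\ell_u(z(t))$ weights each column by a multiple of $\exp(-\frac12y(t)^\top Py(t))$. Given $y(s)$, the vector $y(t)$ is Gaussian with mean $\Phi(t,s)y(s)$ and covariance
\begin{align*}
\Gamma(s)=V(t)-\Phi(t,s)V(s)\Phi(t,s)^\top\le V(t).
\end{align*}
The conditional expectation of the weight is therefore proportional to $\exp(-\frac12y(s)^\top P_s\,y(s))$, where
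\begin{align*}
P_s=\Phi(t,s)^\top P\,(I+\Gamma(s)P)^{-1}\Phi(t,s),\qquad \|P_s\|\le C\|u\|e^{-2\kappa(t-s)} .
\end{align*}
The inverse is bounded because $\|V(t)^{1/2}PV(t)^{1/2}\|\le1/3$.

By Doob's $h$-transform, the columns under the weighted law have drift matrix $A_0(s)-P_s$ on $[r,t]$ and $A_0(s)$ afterward. Their initial covariance is $(V(r)^{-1}+P_r)^{-1}$. Set $B(s)=-P_s$ on $[r,t]$. Since $P_r$ is negligible, (i) follows.

Under the weighted law, the mean of $y(t)$ given $y(r)$ is $(I+\Gamma(r)P)^{-1}\Phi(t,r)y(r)$. It also equals $\Phi_{A_0+B}(t,r)y(r)$. Now $\Gamma(r)-V(t)$ is negligible, and $(I+V(t)P)^{-1}=V(t)^{1/2}(I-u)V(t)^{-1/2}$. This proves (ii).
\end{proof}

\subsection{Applying the van Trees Inequality}

Put $H=h^2$, and use $p=\lfloor\tau/H\rfloor$ blocks with lengths between $H$ and $2H$. Let $J_j$ be the $j$th window with its first $h$ time units removed, and let $Q_j$ be the law $Q$ for that window. We place one defect $(t_j,u_j)\in J_j\times\mathcal U$ in each block. Here $\mathcal U$ is a set containing $0$, small enough that the resulting $A$ lies in $\mathcal B$. The value $u_j=0$ means no change.

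\begin{lemma}\label{lem:vt}
Suppose that, up to a negligible error, $\psi(A)=\psi(A_0)+\sum_j\chi(u_j)$ for all such $A$, where $\chi(0)=0$ and $|\chi|\le b$ on $\mathcal U$. Let $\nu_j$ be signed measures on $J_j\times\mathcal U$ of total variation at most $M$, and put
\begin{align*}
\sigma_j=\int\big(\ell_u(z(t))-1\big)\,\dd\nu_j,\qquad \alpha_j=\int\chi(u)\,\dd\nu_j .
\end{align*}
Then, for $0<\vartheta\le1/4M$ and with norms taken in $L^2(Q_j)$,
\begin{align*}
\sqrt{R(\psi)}\ \ge\ \frac{\big|\sum_j\alpha_j\big|}{\big((1-2\vartheta M)^{-1}\sum_j\|\sigma_j\|^2+\pi^2/\vartheta^2\big)^{1/2}}-b\sqrt{2\vartheta Mp}-o(1).
\end{align*}
\end{lemma}

\begin{proof}
Every $A$ in question equals $A_0$ on the buffers. By Girsanov's formula the windows are sufficient, so we may assume that the estimator depends only on them. By Lemmas~\ref{lem:dec} and~\ref{lem:def}, we may then replace the law of the data with the product of the measures $\ell_{u_j}(z(t_j))\,Q_j$.

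Given $\theta\in[-\vartheta,\vartheta]$, draw the defects independently. The $j$th has distribution $\vartheta|\nu_j|+\theta\nu_j$, which is a positive measure of mass at most $2\vartheta M$, with the remaining probability placed on $u=0$. The mixture density of the $j$th window with respect to $Q_j$ is at least $1-2\vartheta M$. It is affine in $\theta$ with derivative $\sigma_j$. The total information is thus at most $(1-2\vartheta M)^{-1}\sum_j\|\sigma_j\|^2$.

The mean $v(\theta)$ of $\psi(A_0)+\sum_j\chi(u_j)$ is affine with slope $\sum_j\alpha_j$, and the variance of this sum is at most $2\vartheta Mpb^2$. Apply \eqref{eq:vt} to $v$, and then use the triangle inequality in $L^2$.
\end{proof}

\subsection{Long-Period Limit}

We now choose the $\nu_j$ so that $\sigma_j$ imitates the error of $T_1$. In this subsection $n\ge d$ is fixed, expectations are over a standard Gaussian $m\times n$ matrix $z$, and constants may depend on $n$ and on an integer $k\ge1$.

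Let $G$ be the orthogonal projection of $\log\det zz^\top$ onto the polynomials of degree at most $2k$. It is invariant under orthogonal transformations on the left and on the right, so $\E[\nabla G\,\nabla G^\top]=e_kI$ for a scalar $e_k$. We claim that, as $k\to\infty$,
\begin{align}\label{eq:ek}
e_k\ \uparrow\ \frac4m\,\E\tr(zz^\top)^{-1}=\begin{cases}4/(n-d),&n>d,\\ \infty,&n=d.\end{cases}
\end{align}
Recall that a function with Hermite components $f_i$ belongs to the Gaussian Sobolev space $W^{1,2}$ if and only if $\sum_i i\|f_i\|^2<\infty$, and that this sum is then $\E|\nabla f|^2$ \cite[Proposition~1.2.2]{nualart}. The number $me_k$ is the partial sum over $i\le2k$ for $f=\log\det zz^\top$. Off a closed null set, $|\nabla f|^2=4\tr(zz^\top)^{-1}$. If $n=d$, this is not integrable, so the series diverges. If $n>d$, it is integrable, and $\log\det(zz^\top+\epsilon I)\to f$ in $W^{1,2}$ by dominated convergence. This proves \eqref{eq:ek}.

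Under $Q_j$, the process $z(t)$ solves $\dd z=\tilde A(t)z\,\dd t+V^{-1/2}\dd W$ with $\tilde A$ bounded. Let $\mathcal L_t$ be its generator, and put $\varphi_t=\mathcal L_tG$. Because $z(t)$ is standard Gaussian at every time, $\mathcal L_t$ sends polynomials to polynomials of mean zero, for almost every $t$. Applying this to $G$ and to $G^2$ gives $\E\varphi_t=0$ and
\begin{align}\label{eq:dir}
-\E[\varphi_t\log\det zz^\top]=-\E[\varphi_tG]=\tfrac12\E|V^{-1/2}\nabla G|^2=\tfrac12e_k\tr V(t)^{-1}.
\end{align}
The first equality holds because $\varphi_t$ has degree at most $2k$. By It\^o's formula, $\int_{J_j}\varphi_t(z(t))\,\dd t$ is the increment of $G(z(t))$ over $J_j$ minus $\int_{J_j}\langle V^{-1/2}\nabla G,\dd W\rangle$. Therefore
\begin{align}\label{eq:norm}
\Big\|\int_{J_j}\varphi_t(z(t))\,\dd t\Big\|\le\Big(e_k\int_{J_j}\tr V^{-1}\dd t\Big)^{1/2}+C .
\end{align}

Next we express $\varphi_t$ through defects. It is invariant on the right, so it is a polynomial of degree at most $k$ in the entries of $zz^\top$, with bounded coefficients. By \eqref{eq:ell}, each partial derivative of $\ell_u$ at $u=0$ is a nonzero multiple of the corresponding monomial in $zz^\top$, plus terms of lower degree. Those of positive order have mean zero. Hence $\varphi_t$ is a linear combination, with bounded coefficients, of the derivatives of orders $1$ through $k$. The map $u\mapsto\ell_u$ is smooth into $L^2$ near $0$. Replacing the derivatives with finite differences gives signed measures $\mu_t$ on $\mathcal U=\{\|u\|\le1/H\}$, of total variation at most $CH^k$, such that
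\begin{align}\label{eq:fd}
\Big\|\int(\ell_u-1)\,\dd\mu_t-\varphi_t\Big\|\le C/H .
\end{align}

We apply Lemma~\ref{lem:vt} to $\psi=L$, with $\nu_j=\dd t\,\mu_t(\dd u)$ and $M=CH^{k+1}$. By Lemma~\ref{lem:def}(ii), the additivity hypothesis holds with
\begin{align*}
\chi(u)=-\log\det(I-u)=-\E\big[(\ell_u-1)\log\det zz^\top\big].
\end{align*}
The intervals $J_j$ cover all but $o(\tau)$ of the period. With $L_0=L(A_0)$, equations \eqref{eq:id} and \eqref{eq:dir}--\eqref{eq:fd} give
\begin{align*}
\sum_j\alpha_j=e_kL_0+o(\tau),\qquad \sum_j\|\sigma_j\|^2\le2e_kL_0+o(\tau).
\end{align*}
Take $\vartheta=\tau^{-1/4}$. Then $\vartheta M\to0$, $\vartheta^{-2}=o(\tau)$, and $b^2\vartheta Mp=o(\tau)$. The lemma yields $\liminf R(L)/2L_0\ge e_k/4$ whenever $e_k>0$. Now let $k\to\infty$ and use \eqref{eq:ek}. The case $n<d$ follows from the case $n=d$, since an estimator may ignore cycles. Together with \eqref{eq:upper}, this proves our first main result.

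\begin{theorem}\label{thm:sum}
Fix $d\ge2$, $n\ge1$, and $0<\delta\le\kappa/2K$. Let $A_0$ be any family of stable $\tau$-periodic matrices. If $n\le d$, then $R(L)/L(A_0)\to\infty$. If $n>d$, then
\begin{align*}
\frac1{n-d}\le\liminf_{\tau\to\infty}\frac{R(L)}{2L(A_0)}\le\limsup_{\tau\to\infty}\frac{R(L)}{2L(A_0)}\le\frac{1+C\delta}{n-d},
\end{align*}
where $C$ does not depend on $\delta$. The upper bound is achieved by the truncated estimator \eqref{eq:T1}, which uses neither $A_0$ nor $\delta$. Thus, as $\tau\to\infty$ and then $\delta\to0$,
\begin{align*}
\boxed{R(L)\sim\frac{2L}{n-d}.}
\end{align*}
\end{theorem}

\section{Derivation of the Threshold for Individual Exponents}\label{sec:ind}

In the plane, $L$ is the only quantity to estimate. Suppose now that $d\ge3$, and that $A_0$ is a fixed constant matrix with eigenvalues $0>\mu_1>\dots>\mu_m$. We estimate
\begin{align*}
\psi=\sum_{i=1}^mc_iL_i=\sum_{r=1}^mc_r'\,(L_1+\dots+L_r),\qquad c_r'=c_r-c_{r+1},\quad c_{m+1}=0,
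\end{align*}
where $c_1,\dots,c_m$ are not all equal. Equivalently, $c_r'\ne0$ for some $r<m$. The leading exponent, $\psi=L_1$, is an example. Constants in this section may depend on $A_0$, $\delta$, and the $c_i$, but not on $n$.

We first record how $\psi$ depends on the maps between sections. We then prove the lower bound with defects of rank one, and the upper bound with a modification of least squares.

\subsection{Analytic Dependence on the Section Maps}

The following is a cone argument in the spirit of Ruelle \cite{ruelle}. What matters is that the constants do not depend on the number of factors.

\begin{lemma}\label{lem:cone}
Let $\beta<1$, and let $D_1,\dots,D_N$ be diagonal matrices of a fixed size, with first entry $1$ and all other entries of modulus at most $\beta$. There are $\rho,C>0$, depending only on $\beta$ and the size, with the following property. For complex matrices satisfying $\|M_j-D_j\|<\rho$, the product $M_N\cdots M_1$ has a simple eigenvalue of strictly largest modulus. This eigenvalue has a holomorphic logarithm that vanishes at $(D_j)$ and is $C$-Lipschitz in each $M_j$.
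\end{lemma}

\begin{proof}
Write $M\binom1x=\omega_M(x)\binom1{\Theta_M(x)}$ for $x$ in the closed complex unit ball. If $\rho$ is small, then $|\omega_{M_j}-1|<1/2$, and $\Theta_{M_j}$ maps the ball into itself with Lipschitz constant $\beta'=(1+\beta)/2$. Both maps are uniformly Lipschitz in $M_j$ and $x$. There is thus a unique $N$-periodic sequence $x_j=\Theta_{M_j}(x_{j-1})$. It is holomorphic in the matrices, being a uniform limit of iterates.

The sum $\sum_j\log\omega_{M_j}(x_{j-1})$ is the logarithm of an eigenvalue of the product. The ratios of the other eigenvalues to this one are the eigenvalues of the derivative of $\Theta_{M_N}\circ\dots\circ\Theta_{M_1}$ at $x_0$, so they have modulus less than $1$. Changing $M_j$ by $\zeta$ moves $x_{j+l}$ by at most $C\|\zeta\|\beta'^{\,l}/(1-\beta'^{\,N})$ for $0\le l<N$. Summing over $l$ gives the Lipschitz bound.
\end{proof}

We apply this to exterior powers. The spectral radius of $\Lambda^r\Phi_A(\tau,0)$ is $e^{-(L_1+\dots+L_r)}$. In an eigenbasis of $A_0$, the matrices
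\begin{align}\label{eq:ext}
e^{-(\mu_1+\dots+\mu_r)t}\,\Lambda^re^{tA_0},\qquad t\ge1,
\end{align}
have the form required of the $D_j$. As $t\to\infty$, they converge exponentially to the projection $D_\infty$ onto the first coordinate.

\subsection{Too Few Cycles}

Let $w_1,\dots,w_m$ be left eigenvectors of $A_0$. Every ball about $A_0$ contains a ball about a constant matrix with the same eigenvalues and with $w_1^\top w_m\ne0$. For a lower bound, we may therefore assume this of $A_0$ itself. The covariance $V$ is now constant, and $A_0V+VA_0^\top+I=0$ gives
\begin{align*}
w_1^\top Vw_m=-\frac{w_1^\top w_m}{\mu_1+\mu_m}\ne0 .
\end{align*}

Let $\Pi_r$ be the spectral projection of $A_0$ for $\mu_1,\dots,\mu_r$, and consider the quadratic forms
\begin{align*}
a_r(v)=v^\top V^{-1/2}\Pi_rV^{1/2}v .
\end{align*}
For $r<m$, the projection $V^{-1/2}\Pi_rV^{1/2}$ is not symmetric. Otherwise $\Pi_rV=V\Pi_r^\top$, which would force $w_1^\top Vw_m=0$. A nonsymmetric projection $\Pi$ has $v^\top\Pi v>|v|^2$ for some $v$. Indeed, take $x$ in its range and $x'$ orthogonal to its range with $x^\top\Pi x'>0$, and let $v=x+\epsilon x'$ for small $\epsilon>0$. Moreover, the form $a_r$ has trace $r$, so no two of the forms agree up to sign. We can therefore fix a unit vector $v$ such that the numbers $a_r=a_r(v)$ have distinct moduli and
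\begin{align*}
a:=\max\{|a_r|:c_r'\ne0\}>1 .
\end{align*}

Put a defect $u_j=s_jvv^\top$ at the right endpoint $t_j$ of the $j$th block, with $|s_j|\le\varepsilon$ for a small constant $\varepsilon$. By Lemma~\ref{lem:def}(ii), the monodromy matrix is the product of the factors
\begin{align*}
(E_j+e_j)\,e^{(t_j-t_{j-1})A_0},\qquad E_j=I-s_jV^{1/2}vv^\top V^{-1/2},
\end{align*}
where $t_0=0$ and the $e_j$ are negligible. After taking the $r$th exterior power and normalizing as in \eqref{eq:ext}, the $j$th factor is negligibly far from $(\Lambda^rE_j)D_\infty$. The leading eigenvalue of the product of the latter matrices is the product of the first diagonal entries of the $\Lambda^rE_j$. That entry is the leading $r\times r$ minor of $E_j$ in the eigenbasis, which equals $1-s_ja_r$. By Lemma~\ref{lem:cone}, the additivity hypothesis of Lemma~\ref{lem:vt} holds with
\begin{align*}
\chi(s)=-\sum_rc_r'\log(1-a_rs).
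\end{align*}
On the other hand, writing $\ell_s$ for $\ell_{svv^\top}$, a Gaussian integral gives
\begin{align}\label{eq:ker}
\E[\ell_s\ell_{s'}]=(1-ss')^{-n/2}.
\end{align}
So $\chi$ has a singularity at distance $1/a$ from the origin, while the kernel \eqref{eq:ker} is regular for $|s|,|s'|<1$. We exploit this difference with a Chebyshev measure.

For $k\ge1$, let $\nu$ be the image of $\pi^{-1}\cos(k\omega)\,\dd\omega$ on $[0,\pi]$ under $s=\varepsilon\cos\omega$. Its total variation is at most $1$, its total mass is $0$, and its moments $m_i=\int s^i\dd\nu$ are nonnegative. Put
\begin{align*}
q(x)=\frac{x\varepsilon}{1+\sqrt{1-x^2\varepsilon^2}} .
\end{align*}
The identity $1-x\varepsilon\cos\omega=|1-qe^{i\omega}|^2/(1+q^2)$ gives, for $|x|\varepsilon<1$,
\begin{align}\label{eq:cheb}
\int\log(1-xs)\,\dd\nu=-\frac{q(x)^k}{k},\qquad \sum_im_ix^i=\frac{q(x)^k}{\sqrt{1-x^2\varepsilon^2}} .
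\end{align}

Use $\nu_j=\nu$ in every block, and fix $x=\sqrt a>1$. The Taylor coefficients of $(1-y)^{-n/2}$ are positive, so the $i$th is at most $x^{2i}(1-x^{-2})^{-n/2}$. By \eqref{eq:ker} and \eqref{eq:cheb},
\begin{align*}
\|\sigma_j\|^2\le(1-x^{-2})^{-n/2}\sum_ix^{2i}m_i^2\le C^nq(x)^{2k}.
\end{align*}
The function $q$ is odd, and $q(y)/y$ increases for $y>0$. Since the $|a_r|$ are distinct, for all large $k$ we have
\begin{align*}
|\alpha_j|=\frac1k\Big|\sum_rc_r'\,q(a_r)^k\Big|\ge\frac ck\,q(a)^k\ge\frac ck\,x^kq(x)^k .
\end{align*}

Let $k$ be the least integer with $q(x)^k\le p^{-1/2}$. Then $q(x)^k\ge cp^{-1/2}$ and $k$ is of order $\log\tau$, so $x^k\ge\tau^{2\eta}$ for some $\eta>0$. Lemma~\ref{lem:vt} with $M=1$ and $\vartheta=1/4$ gives
\begin{align*}
\sqrt{R(\psi)}\ge\sqrt p\,\Big(\frac{c\,\tau^{2\eta}}{k\,C^n}-C\Big).
\end{align*}
If $n$ is at most a sufficiently small multiple of $\log\tau$, then $C^n\le\tau^\eta$. Since $p$ is of order $\tau/\log^4\tau$, we obtain $R(\psi)\ge\tau^{1+\eta}$ for all large $\tau$.

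\subsection{Imaginary Residuals}

For the upper bound, put a section at every integer phase. Let $M_j=\Phi_A(j,j-1)$ and $D=e^{A_0}$. By Lemma~\ref{lem:cone}, there are $\rho>0$ and a holomorphic function $F$ of $\tau$ complex matrices, defined when each is within $\rho$ of $D$, such that
\begin{align*}
\psi(A)=\operatorname{Re}F(M_1,\dots,M_\tau).
\end{align*}
The function $F$ is $C$-Lipschitz in each argument. Take $\delta$ so small that $\|M_j-D\|\le\rho/4$ on $\mathcal B$.

The natural step is to substitute least squares estimates of the $M_j$ into $F$. However, each section can then contribute a bias of order $1/n$, for a total of order $\tau/n$, which exceeds the desired error $\sqrt{\tau/n}$. Stefanski \cite{stefanski} observed that Gaussian error in the argument of an entire function can be made unbiased by adding an independent imaginary copy of it. We do not know the covariance of our errors, but the regression residuals supply an exact copy.

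Let $n\ge2d$ and $h<j\le\tau$. Write $X=Y(j-1)$ and $S=XX^\top$. Choose, as a measurable function of $X$, an $n\times m$ matrix $U$ with orthonormal columns and $XU=0$. Define
\begin{align}\label{eq:T2}
\begin{split}
\tilde M_j&=Y(j)X^\top S^{-1}+\mathrm{i}\,Y(j)\,U S^{-1/2},\\
T_2&=\operatorname{Re}F(D,\dots,D,\tilde M_{h+1},\dots,\tilde M_\tau).
\end{split}
\end{align}
If some $\tilde M_j$ is not within $\rho$ of $D$, set $T_2=\psi(A_0)$ instead. In either case, $|T_2-\psi|\le C\tau$.

Apply Lemma~\ref{lem:dec} with one block and $A_*=A$. Under the decoupled law, $Y(j)=M_jX+Z$. The matrix $Z$ is independent of $Y(h),\dots,Y(j-1)$, and its columns are i.i.d.\ centered Gaussian vectors with bounded covariance. Hence
\begin{align*}
\zeta_j:=\tilde M_j-M_j=\big(ZX^\top S^{-1/2}+\mathrm{i}\,ZU\big)S^{-1/2}.
\end{align*}
The $2m$ columns of $X^\top S^{-1/2}$ and $U$ are orthonormal. Given the past, $ZX^\top S^{-1/2}$ and $ZU$ are therefore independent centered Gaussian matrices with the same law. It follows that the conditional law of $\zeta_j$ is invariant under multiplication by complex numbers of modulus one. The same is true of $\zeta_j'=\zeta_j\mathbf 1\{\|\zeta_j\|\le\rho/2\}$.

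We also have $\E\|\zeta_j\|^2\le C\,\E\tr S^{-1}\le C/n$. The smallest eigenvalue of the Wishart matrix $S$ is at least $cn$ outside an event of probability $Ce^{-cn}$. Together with the Gaussian tail bound, this gives $\mathbb P(\zeta_j\ne\zeta_j')\le Ce^{-cn}$.

For $h\le l\le\tau$, put
\begin{align*}
F_l=F(D,\dots,D,\ M_{h+1}+\zeta'_{h+1},\dots,M_l+\zeta'_l,\ M_{l+1},\dots,M_\tau).
\end{align*}
By the mean value property of holomorphic functions, the average of $F_l$ over the rotations $\zeta_l'\mapsto e^{\mathrm i\omega}\zeta_l'$ is $F_{l-1}$. So $F_l$ is a martingale. Its increments are at most $C\|\zeta_l\|$ in modulus, whence $\E|F_\tau-F_h|^2\le C\tau/n$. Furthermore, $\operatorname{Re}F_h=\psi+O(h)$, and $T_2=\operatorname{Re}F_\tau$ outside an event of probability $C\tau e^{-cn}$. Returning to the true law, we have
\begin{align*}
\sup_{A\in\mathcal B}\E_A(T_2-\psi)^2\le C\big(\tau/n+h^2+\tau^3e^{-cn}\big).
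\end{align*}
This is $O(\tau/n)$ when $n\le\sqrt\tau$ is at least a sufficiently large multiple of $\log\tau$.

The order $\tau/n$ cannot be improved. Choose $i$ with $c_i\ne0$, and perturb $A_0$ by $\theta$ times the spectral projection for $\mu_i$. Then $\psi$ has slope $-c_i\tau$ and the information is at most $Cn\tau$, so \eqref{eq:vt} gives $R(\psi)\ge c\tau/n$. We have proved our second main result.

\begin{theorem}\label{thm:ind}
Let $d\ge3$, and let $A_0$ be constant with distinct negative eigenvalues. Let $\psi=\sum_ic_iL_i$, where the $c_i$ are not all equal. For every sufficiently small $\delta>0$, there are $c,C,\eta>0$ such that, for all large $\tau$,
\begin{align*}
\boxed{\begin{aligned}
&R(\psi)\ge\tau^{1+\eta}&&\text{if }\ n\le c\log\tau,\\
&c\,\tau/n\le R(\psi)\le C\,\tau/n&&\text{if }\ C\log\tau\le n\le\sqrt\tau .
\end{aligned}}
\end{align*}
The upper bound is achieved by the estimator \eqref{eq:T2}.
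\end{theorem}

\section{Numerical Comparison}\label{sec:num}

We report no new simulations, but our benchmark can be checked against the values in \cite{javeed}. The bound there is written in terms of a Floquet mode $\phi$ with $\phi(t+\tau)=\lambda\phi(t)$. Put $\Psi(s)=\int_{-\infty}^s\phi^{-2}$, so that $\Psi(s+\tau)=\lambda^{-2}\Psi(s)$. The bound becomes
\begin{align*}
\frac{1-\lambda^2}{n}\int_0^\tau\frac{\dd s}{\phi(s)^2\int_0^\tau\phi(t+s)^{-2}\dd t}=\frac{\lambda^2}{n}\int_0^\tau\frac{\Psi'(s)}{\Psi(s)}\,\dd s=\frac{2\lambda^2\log(1/|\lambda|)}{n}.
\end{align*}
Dividing by $\lambda^2$ converts this to a bound for $\log|\lambda|$, which in the plane is our $2L/n$. At $n=100$, take the van der Pol multiplier $0.3854$ and the Lorenz multipliers $-0.6162$ and $-0.0026$. The square roots of the bound are $0.0532$, $0.0606$, and $0.0009$, as tabulated in \cite{javeed}.

Table~\ref{tbl} lists the factor $n/(n-d)$ by which the risk in Theorem~\ref{thm:sum} exceeds the CR bound. At $n=100$ it is within about three percent of one. The cost we have identified is a feature of short records.

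\begin{table}[ht]
\centering
\caption{Limiting ratio of the minimax risk for $L$ to the CR bound.}\label{tbl}
\begin{tabular}{c|cccccc}
 & $n=2$ & $3$ & $4$ & $5$ & $10$ & $100$\\ \hline
$d=2$ & $\infty$ & $3$ & $2$ & $1.67$ & $1.25$ & $1.02$\\
$d=3$ & $\infty$ & $\infty$ & $4$ & $2.5$ & $1.43$ & $1.03$
\end{tabular}
\end{table}

\section{Concluding Remarks}

Our answer to the opening question has two parts:
\begin{quote}
\textit{On a long orbit in $\mathbb{R}^d$, estimating the rate of volume contraction costs exactly $d$ cycles beyond what the CR bound predicts. Estimating how that contraction is shared among the modes, at the CR rate, requires a number of cycles that grows like the logarithm of the period.}
\end{quote}
The numbers $a_r$ account for the difference. For the full determinant, $\Pi_m=I$ and $a_m=1$. The singularity of $\log(1-a_ms)$ then lies on the boundary of the disc where \eqref{eq:ker} is regular. For a proper subset of the modes, the projection can be oblique, and the singularity moves inside.

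As to scope:
\begin{itemize}
\item The theorems concern the linear model \eqref{eq:lin}, with the orbit and its phase known. We have not estimated the nonlinear remainder in \eqref{eq:em}.

\item The jumps in our defects are inessential. For bounded estimators, the risk is continuous in $A$ in the $L^2$ topology. When $A_0$ is smooth, restricting $\mathcal B$ to smooth matrices therefore leaves $R$ unchanged. We do allow $A$ to vary on the scale of the relaxation time. If it were known to vary only slowly, neighboring phases could be pooled, and our lower bounds would not apply.

\item Theorem~\ref{thm:sum} holds about every stable $A_0$, whereas Theorem~\ref{thm:ind} is proved in neighborhoods of constant matrices. We have not determined the sharp constant in the threshold $\log\tau$, the best exponent $\eta$, or the rate at which $R(L)/L$ diverges when $n\le d$.
\end{itemize}

\begin{thebibliography}{99}\small
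\bibitem{aalen} O. Aalen. A model for nonparametric regression analysis of counting processes. \emph{Lecture Notes in Statistics}, 2:1--25, 1980.
\bibitem{bhatt} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8:1--14, 1946.
\bibitem{cl} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{costa} M. Costa, K. Hoshisashi, F. Morone, T. Rogers, and P. Barucca. Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644, 2026.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{g2014} J. Guckenheimer. From data to dynamical systems. \emph{Nonlinearity}, 27:R41--R50, 2014.
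\bibitem{javeed} A. Javeed. An uncertainty principle for estimates of Floquet multipliers. arXiv:1711.10992, 2017.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50:2157--2178, 2022.
\bibitem{ns} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem{np} H. T. Nguyen and T. D. Pham. Identification of nonstationary diffusion model by the method of sieves. \emph{SIAM J. Control Optim.}, 20:603--611, 1982.
\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
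\bibitem{ruelle} D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. \emph{Adv. Math.}, 32:68--80, 1979.
\bibitem{stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.
\bibitem{tu} S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\end{thebibliography}

\end{document}
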